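# A SHORT PROOF OF THE AUSSEL–CAO VAN–SALAS THEOREM ON QUASI-VARIATIONAL INEQUALITIES OVER PRODUCT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Cao Van, and Salas proved that a quasi-variational inequality over a finite product of weakly compact convex subsets of Banach spaces has a nontrivial solution under three assumptions. The constraint maps are weakly closed and have convex values with nonempty interior; each component operator is quasi-monotone and locally upper sign-continuous in its own variable; and operators and constraints are linked by weak net-lower sign-continuity. We give a short, self-contained proof of this theorem. The main step shows directly, by minimizing a maximum of finitely many affine functions, that the associated Minty problems are solvable. No existence theorem for variational inequalities, KKM lemma, or minimax theorem is invoked. The tools are one separation in $\mathbb R^m$ and one application of the Kakutani–Fan–Glicksberg theorem.

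**Key words.** quasi-variational inequality, quasi-monotone operator, product sets, Minty variational inequality, sign-continuity

**AMS subject classifications.** 49J40, 47H05, 49J53

## 1. Introduction

Variational inequalities go back to Stampacchia [13]. Their quasi-variational form, in which the feasible set moves with the unknown, is a standard model for equilibria with coupled constraints. Given a subset $C$ of a Banach space $X$ and maps $K:C\rightrightarrows C$ and $T:C\rightrightarrows X^*$, one looks for $x\in C$ such that

1. $x\in K(x)$; and
2. some $x^*\in T(x)$ attains its minimum over $K(x)$ at $x$.

Tan's existence theorem [14] requires an upper semicontinuous operator. For quasi-monotone operators, a local form of the upper sign-continuity of Hadjisavvas [9] can be used instead. This was done by Aussel and Hadjisavvas [3] for fixed constraints and by Aussel and Cotrina [2] for moving ones. For related results on quasi-equilibrium problems with lower semicontinuous constraints, see [4].

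In games, $C$, $K$, and $T$ are products, and neither quasi-monotonicity nor local upper sign-continuity passes from the factors to $T$. Aussel, Cao Van, and Salas [1, Theorem 2.6] obtained an existence theorem whose hypotheses concern only the factors. It is restated below as Theorem 2.4.

Their proof applies Kakutani's theorem to a product of Minty-type solution sets. The difficult point is that these sets are nonempty, and for this they rely on the existence theorem of [3], which rests on a dichotomy. Either the operator is properly quasi-monotone, in which case a KKM-based theorem of [5] gives a Minty solution, or there is a local Minty solution. Sion's minimax theorem [12] turns either one into a Stampacchia solution. In [1], that solution is converted back into a Minty-type solution. After the fixed point has been found, Sion's theorem is used again to return to the Stampacchia problem.

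In this note we keep the fixed point map of [1] and replace this whole chain by two elementary lemmas. The first says that a point which is not a nontrivial Stampacchia solution violates Minty inequalities based at interior points arbitrarily close to it. The second deduces, from a minimal counterexample, that the Minty-type problem is solvable. The first lemma is then used once more to identify the fixed point as a solution. Proper quasi-monotonicity, the dichotomy, and the passage from Stampacchia back to Minty solutions are no longer needed.

Section 2 gives the definitions and the statement. The two lemmas are proved in section 3 and the theorem in section 4. Section 5 records some variants that follow from the same argument.

## 2. Preliminaries and problem formulation

### 2.1. Basic notions and notation

Let $Y$ be a real Banach space with dual $Y^*$. Interiors and neighbourhoods refer to the norm, and $w^*$ denotes the weak-star topology. We write $]z,v]=\{z+t(v-z):0<t\le 1\}$.

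Let $D\subseteq Y$ be closed and convex with nonempty interior. Then

$$]z,v]\subseteq \operatorname{int}D\qquad\text{for all } z\in D,\ v\in\operatorname{int}D. \tag{2.1}$$

In particular, $\operatorname{int}D$ is convex and dense in $D$. For $F:D\rightrightarrows Y^*$, the sets of *nontrivial Stampacchia solutions* and of *extended Minty solutions* [1] are

$$S^*(F,D)=\{z\in D:\ \exists z^*\in F(z)\setminus\{0\}\text{ with }\langle z^*,v-z\rangle\ge 0\ \ \forall v\in D\},$$

$$M^E(F,\operatorname{int}D)=\{z\in D:\ \langle y^*,z-y\rangle\le 0\ \ \forall y\in\operatorname{int}D,\ \forall y^*\in F(y)\}.$$

A nonzero linear functional has no local minimum, so

$$S^*(F,D)\cap\operatorname{int}D=\emptyset. \tag{2.2}$$

**Definition 2.1.** Let $E\subseteq Y$ be convex. A map $F:E\rightrightarrows Y^*$ with nonempty values is

(i) *quasi-monotone* if, for all $u,y\in E$, $u^*\in F(u)$, and $y^*\in F(y)$,
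$$\langle u^*,y-u\rangle>0\implies\langle y^*,y-u\rangle\ge 0;$$

(ii) *upper sign-continuous* if, for all $z,v\in E$,
$$\Big(\forall t\in\,]0,1[,\ \inf_{y^*\in F(z+t(v-z))}\langle y^*,v-z\rangle\ge 0\Big)\implies\sup_{z^*\in F(z)}\langle z^*,v-z\rangle\ge 0;$$

(iii) *locally upper sign-continuous* if each $z\in E$ has a convex neighbourhood $V$ and an upper sign-continuous map $G:V\cap E\rightrightarrows Y^*$, with nonempty convex $w^*$-compact values, such that $G(y)\subseteq F(y)\setminus\{0\}$ for all $y\in V\cap E$.

All three properties pass to restrictions to convex subsets of $E$. We use the following classical result [6, 7].

**Theorem 2.2** (Kakutani–Fan–Glicksberg). *Let $C$ be a nonempty compact convex subset of a Hausdorff locally convex space. If $\Phi:C\rightrightarrows C$ has a closed graph and nonempty convex values, then $\bar x\in\Phi(\bar x)$ for some $\bar x\in C$.*

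### 2.2. The problem over product sets

Let $I=\{1,\dots,n\}$. For $i\in I$, let $C_i$ be a subset of a real Banach space $X_i$, and put $C=\prod_{i\in I}C_i$. We write $x=(x_i,x_{-i})$ to single out the $i$th coordinate. Given $T_i:C\rightrightarrows X_i^*$ and $K_i:C\rightrightarrows C_i$, set $T(x)=\prod_i T_i(x)$, $K(x)=\prod_i K_i(x)$, and

$$QVI^*(T,K)=\{x\in C:\ x\in K(x),\ \exists x^*\in T(x)\setminus\{0\}\text{ with }\langle x^*,v-x\rangle\ge0\ \ \forall v\in K(x)\}.$$

The sets $C_i$ and $C$ carry their weak topologies, and a map between them is *weakly closed* if its graph is closed.

The next definition is [1, Definition 3.1], written out for the pair $(T_i,\operatorname{int}K_i)$ with parameters $(x_i,x_{-i})$. We state it for $K_i$ having closed convex values with nonempty interior, so that the weak closure of $\operatorname{int}K_i(x)$ is $K_i(x)$.

**Definition 2.3.** The pair $(T_i,\operatorname{int}K_i)$ is *weakly net-lower sign-continuous* if the following holds whenever $x^\alpha\to x$ weakly in $C$, the points $z^\alpha\in K_i(x^\alpha)$ converge weakly to $z\in K_i(x)$, and $y\in\operatorname{int}K_i(x)$. If

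$$\limsup_\beta\ \sup_{y^*\in T_i(y^\beta,x^\beta_{-i})}\langle y^*,z^\beta-y^\beta\rangle\le 0 \tag{2.3}$$

for every subnet $(x^\beta,z^\beta)$ and every choice of $y^\beta\in\operatorname{int}K_i(x^\beta)$ converging weakly to $y$, then $\langle y^*,z-y\rangle\le0$ for all $y^*\in T_i(y,x_{-i})$.

**Theorem 2.4** (Aussel, Cao Van, and Salas). *For each $i\in I$, let $C_i\subseteq X_i$ be nonempty, convex, and weakly compact, and let $T_i:C\rightrightarrows X_i^*$ and $K_i:C\rightrightarrows C_i$ have nonempty values. Suppose that, for each $i\in I$,*

(i) *$K_i$ is weakly closed and has convex values with nonempty interior;*

(ii) *$T_i(\cdot,x_{-i})$ is quasi-monotone and locally upper sign-continuous on $C_i$ for every $x_{-i}$;*

(iii) *$(T_i,\operatorname{int}K_i)$ is weakly net-lower sign-continuous.*

*Then $QVI^*(T,K)\neq\emptyset$.*

The statement of [1, Theorem 2.6] also asks that $T_i$ have convex values. As in [1, Corollary 4.4(b)], this is not needed.

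## 3. Two lemmas on Minty-type problems

Throughout this section, $D\subseteq Y$ is closed and convex with nonempty interior, and $F:D\rightrightarrows Y^*$. A *cut* is a pair $(y,y^*)$ with $y\in\operatorname{int}D$ and $y^*\in F(y)$. It *removes* a point $z$ if $\langle y^*,z-y\rangle>0$. Thus $M^E(F,\operatorname{int}D)$ consists of the points of $D$ that no cut removes.

### 3.1. Nearby cuts

**Lemma 3.1.** *Let $F$ be locally upper sign-continuous, let $z\in D\setminus S^*(F,D)$, and let $W$ be a neighbourhood of $z$. Then $z$ is removed by a cut $(y,y^*)$ with $y\in W$.*

*Proof.* Take $V$ and $G$ at $z$ as in Definition 2.1(iii). Since $z\notin S^*(F,D)$, each $a\in G(z)$ satisfies $\langle a,v-z\rangle<0$ for some $v\in D$, and by density we may take $v\in\operatorname{int}D$. By $w^*$-compactness of $G(z)$, finitely many such points $v_1,\dots,v_m$ suffice. In other words, the compact convex set

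$$\big\{(\langle a,v_1-z\rangle,\dots,\langle a,v_m-z\rangle):a\in G(z)\big\}$$

is disjoint from the cone $\mathbb R^m_+$. Strict separation gives weights $\lambda_k\ge0$ with sum $1$ such that $v=\sum_k\lambda_kv_k\in\operatorname{int}D$ satisfies

$$\max_{a\in G(z)}\langle a,v-z\rangle<0.$$

Replacing $v$ by a point of $]z,v]$ close to $z$, we may also assume that $[z,v]\subseteq V\cap W$.

Upper sign-continuity of $G$ now gives $t\in\,]0,1[$, $y=z+t(v-z)$, and $y^*\in G(y)\subseteq F(y)$ with $\langle y^*,v-z\rangle<0$. Then $y\in W\cap\operatorname{int}D$ by (2.1), and $\langle y^*,z-y\rangle=-t\langle y^*,v-z\rangle>0$. $\square$

### 3.2. Solvability of the extended Minty problem

**Lemma 3.2.** *If $D$ is weakly compact and $F$ is quasi-monotone and locally upper sign-continuous, then $M^E(F,\operatorname{int}D)\ne\emptyset$.*

*Proof.* Suppose not. Each cut removes a weakly open set, so finitely many cuts $(y_1,y_1^*),\dots,(y_m,y_m^*)$ remove all of $D$. Writing $f_j(u)=\langle y_j^*,u-y_j\rangle$, we have in particular

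$$g:=\max_{1\le j\le m}f_j>0\quad\text{on}\quad\Delta:=\operatorname{conv}\{y_1,\dots,y_m\}. \tag{3.1}$$

Among all nonempty finite families of cuts satisfying (3.1), choose one with $m$ smallest. Let $z$ minimize $g$ on the compact set $\Delta$. We claim that

$$f_j(z)>0\qquad\text{for all } j. \tag{3.2}$$

Indeed, suppose $f_k(z)\le0<g(z)$. Then $m\ge 2$, and $g$ coincides near $z$ with the convex function $h=\max_{j\ne k}f_j$. So $z$ is a local, hence global, minimizer of $h$ on $\Delta$. Thus $h>0$ on $\Delta$, and the family without its $k$th cut still satisfies (3.1), contrary to minimality.

Since $z\in\Delta\subseteq\operatorname{int}D$, (2.2) gives $z\notin S^*(F,D)$. By (3.2), the set $W=\{u: f_j(u)>0\ \forall j\}$ is a neighbourhood of $z$. Lemma 3.1 therefore provides a cut $(y,y^*)$ that removes $z$ and satisfies $\langle y_j^*,y-y_j\rangle>0$ for all $j$. By quasi-monotonicity, $\langle y^*,y-y_j\rangle\ge0$ for all $j$. As $z\in\Delta$, it follows that $\langle y^*,y-z\rangle\ge0$. So this cut does not remove $z$, a contradiction. $\square$

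*Remark* 3.3. The ingredients have the following sources.

- Lemma 3.1 is a local, contrapositive form of the Minty-to-Stampacchia implication in [3] and [1, Lemma 3.7(ii)]. Its separation step is the classical argument behind the bilinear minimax theorem.
- The proof of (3.2) adapts the elementary proof of the intersection principle for convex sets by Granas and Lassonde [8], who minimize a maximum of distance functions; see also [11, Theorem 1] and [15, p. 76].
- Applying quasi-monotonicity near a point satisfying (3.2) is the computation behind the dichotomy of [3].

The simplification comes from carrying out these steps inside $\operatorname{int}D$. There, (2.2) and Lemma 3.1 make (3.2) impossible, so no second case arises and a Minty-type solution is obtained directly.

## 4. Existence for the quasi-variational inequality problem

*Proof of Theorem* 2.4. As in [1], define $\Phi(x)=\prod_{i\in I}\Phi_i(x)$ for $x\in C$, where

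$$\Phi_i(x)=M^E\big(T_i(\cdot,x_{-i}),\operatorname{int}K_i(x)\big).$$

By (i), $K_i(x)$ is a weakly compact convex set with nonempty interior. Hence $\Phi_i(x)$ is nonempty by (ii) and Lemma 3.2. It is convex, since it is defined within $K_i(x)$ by affine inequalities.

Each $\Phi_i$ is weakly closed. Let $x^\alpha\to x$ and $z^\alpha\to z$ weakly, with $z^\alpha\in\Phi_i(x^\alpha)$. Then $z\in K_i(x)$ by (i). Fix $y\in\operatorname{int}K_i(x)$. Every supremum in (2.3) is nonpositive, because $z^\beta\in\Phi_i(x^\beta)$. So (iii) gives $\langle y^*,z-y\rangle\le0$ for all $y^*\in T_i(y,x_{-i})$. As $y$ was arbitrary, $z\in\Phi_i(x)$.

Thus $\Phi$ is weakly closed, and Theorem 2.2 yields $\bar x\in\Phi(\bar x)\subseteq K(\bar x)$. For each $i$, no cut of $T_i(\cdot,\bar x_{-i})$ on $K_i(\bar x)$ removes $\bar x_i$. By Lemma 3.1, there is therefore $\bar x_i^*\in T_i(\bar x)\setminus\{0\}$ such that

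$$\langle\bar x_i^*,v_i-\bar x_i\rangle\ge0\qquad\text{for all } v_i\in K_i(\bar x).$$

Summing over $i$ shows that $\bar x\in QVI^*(T,K)$, with $\bar x^*=(\bar x_1^*,\dots,\bar x_n^*)$. $\square$

## 5. Final comments

The proof uses $\operatorname{int}D$ only as a nonempty subset of $D$ satisfying (2.1) and (2.2). Both properties also hold for the set of *non-support points* of $D$, that is, the points at which no nonzero element of $Y^*$ attains its minimum over $D$. Property (2.2) is immediate. Property (2.1) holds because a functional minimized over $D$ at a point of $]z,v]$ is also minimized at $v$.

Theorem 2.4 therefore remains true when the interior is replaced, in both (i) and (iii), by the set of non-support points. This allows constraint sets such as $\{u\in L^1(0,1):0\le u\le1\}$, which has empty interior but has the constant $1/2$ as a non-support point. The closely related inner points were used for quasi-monotone problems by Hadjisavvas and Schaible [10].

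The argument also covers the properly quasi-monotone setting of [1]. Proper quasi-monotonicity says exactly that (3.2) cannot hold at a point of $\operatorname{conv}\{y_1,\dots,y_m\}$ for any pairs $(y_j,y_j^*)$ in the graph of $F$. For such operators, the proof of Lemma 3.2 ends at (3.2) and needs neither (2.2) nor any continuity. When all the maps $T_i(\cdot,x_{-i})$ are properly quasi-monotone, this has two consequences.

1. One may use $D$ in place of $\operatorname{int}D$ throughout. The interiority assumption in (i) can then be dropped, provided (iii) is imposed on $(T_i,K_i)$.
2. In (ii), one may replace local upper sign-continuity by upper sign-continuity with convex $w^*$-compact values. Taking $V=Y$ and $G=F$ in the proof of Lemma 3.1 then gives a solution in which $\bar x^*$ is allowed to vanish.
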